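# NEST: The Trade-off among Sample, Communication, and Memory Complexities in Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized non-convex learning consumes samples, communication rounds, and memory. Zhang, Liu, Zhu, and Bentley described these three costs as conflicting, but the known lower bounds place no limit on memory. We prove that the conflict is real and determine it up to constant factors. Suppose that each of $m$ nodes streams its samples, evaluates each sample at most twice, and keeps $S\le p$ bits besides its $p$-dimensional parameter. In high dimension, the number of sample evaluations needed to reach an $\epsilon^2$-stationary point in $R=\Omega(D\epsilon^{-2})$ rounds, on a network of diameter $D$, is
$$\Theta\Big(\epsilon^{-3}\max\Big\{1,\ \min\Big\{\sqrt{p/S},\ \frac{\epsilon^{-3}}{mR}\Big\}\Big\}\Big).$$
Thus, the optimal $\epsilon^{-3}$ rate of variance reduction requires either memory linear in $p$ or about one communication round for every sample a node draws. This conclusion holds for any constant number of adaptive evaluations per sample, and for arbitrary randomized nonlinear updates. The matching upper bound comes from a **ne**twork-**st**ored gradient algorithm (NEST).

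## 1 Introduction

Large learning models are increasingly trained on networks of small devices, each holding its own data and talking only to its neighbors. Such devices compute slowly, communicate slowly, and have little room beyond the model itself. A decentralized learning algorithm is therefore judged by its *sample, communication, and memory complexities*.

Zhang, Liu, Zhu, and Bentley [1] put these three measures side by side and argued that they conflict. Their GT-STORM algorithm balances them. It reaches an $\epsilon^2$-stationary point with $\tilde O(m^{1/2}\epsilon^{-3})$ samples, $\tilde O(m^{-1/2}\epsilon^{-3})$ rounds, and one auxiliary vector per node.

Later work has shown that the first two measures alone hardly conflict. With a few auxiliary vectors, the optimal $O(\epsilon^{-3})$ samples and nearly optimal $\tilde O(\epsilon^{-2})$ rounds can be attained together [10]. Any real conflict must therefore involve memory, about which the lower bounds of [6, 10, 12] say nothing. This leaves the following question: *How many samples are needed when both communication and memory are limited?*

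We answer this question for algorithms that stream their samples. Let $N_*=L\Delta\sigma/\epsilon^3$ be the optimal sample complexity with unlimited resources, where $L$, $\Delta$, and $\sigma$ are the smoothness, initial gap, and noise level. Our contributions are as follows:

- We prove a three-way lower bound. An algorithm with $S$ bits per node, $R$ rounds, and two evaluations per sample needs
$$\Omega\Big(N_*\min\Big\{\sqrt{p/S},\ \frac{N_*}{mR},\ \frac{\sigma}{\epsilon}\Big\}\Big)$$
evaluations. For any larger constant number of evaluations per sample, the bound holds with $\sqrt{\sigma/\epsilon}$ as the last term. We assume neither linear-span updates nor bounded iterates. The bound also applies to a single machine, where it shows that optimal variance reduction needs $\Omega(p)$ bits of state.

- We propose NEST, which matches this bound without logarithmic factors on every connected graph with at least three nodes and with heterogeneous data. With one bit per parameter, it uses $O(\epsilon^{-3})$ samples and $O(D\epsilon^{-2})$ rounds. With no auxiliary memory, it uses $O(\epsilon^{-3})$ samples and $O(m^{-1}\epsilon^{-3}+D\epsilon^{-2})$ rounds.

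- Together, the two bounds identify what a node's memory is needed for. The gradient estimator can be kept elsewhere in the network. The displacement between the two points at which a sample is evaluated must be either remembered or received again.

Section 2 gives the model and reviews related work. Section 3 presents NEST, the main theorems, and the lemmas behind them. Section 4 concludes, and the appendix contains the complete proofs.

## 2 Preliminaries and Related Work

We first define memory-limited algorithms and their complexities in Section 2.1. We then compare our results with earlier work in Section 2.2.

### 2.1 Network Consensus Optimization with Limited Memory

Consider a connected undirected graph with $m$ nodes and diameter $D$. The nodes wish to solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(x;\zeta).$$
Node $i$ holds a parameter $x_i$, initially zero. As in [1], the network is at an *$\epsilon^2$-stationary point* if
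$$\|\nabla f(\bar x)\|^2+\frac1m\sum_{i=1}^m\|x_i-\bar x\|^2\le\epsilon^2,\qquad \bar x=\frac1m\sum_{i=1}^m x_i. \tag{1}$$

A call to the incremental first-order oracle (IFO) at a point $y$ returns the exact gradient $\nabla f_i(y;\zeta)$, and the loss $f_i(y;\zeta)$ encoded in a word of $w\ge1$ bits. In a *visit*, a node draws a fresh sample, makes between one and $K$ adaptive IFO calls on it, and discards it.

**Definition 1 (Memory-Limited Algorithm).** Node $i$ keeps only its parameter $x_i\in\mathbb R^p$ and a state $s_i\in\{0,1\}^S$. The algorithm performs two kinds of operations, in any adaptively chosen order.

- *Communication round.* Every node sends a $p$-dimensional vector to each neighbor. With the incoming messages at hand, it may make one visit with arbitrary query points, which we call an *assisted visit*. It then replaces $(x_i,s_i)$ by any function of their old values, the messages, and the answers.
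- *Local visit.* One node makes a visit with query points $x_i+d_1,x_i+d_2,\dots$. Each displacement $d_k$, and the decision to stop, is a function of $s_i$ and the earlier answers of this visit. The node then replaces $(x_i,s_i)$ by any function of their old values and the answers.

All these functions are measurable. They may also depend on the graph, a common random string, the node's identity, and its number of earlier visits. In a round, they may depend on the round number as well.

**Definition 2 (Sample, Communication, and Memory Complexities).** An algorithm has complexities $(N,R,S)$ if it makes at most $N$ IFO calls in total, uses at most $R$ rounds, and has $S$-bit states. It *solves* an instance if its final parameters satisfy (1) with probability at least $2/3$.

Two remarks explain the model. First, workspace is unlimited within an operation. We charge only for what a node carries from one sample to the next, and $k$ stored words cost $S=kw$ bits.

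Second, a real parameter vector can encode any amount of data, so some restriction is needed for memory to have a meaning. Ours is that the displacements within a local visit are not read out of the parameter. A method that needs its previous iterate must keep the difference from the current iterate in its state. Updates may otherwise use $x_i$ freely, for example for weight decay or projection.

### 2.2 Related Work

**1) Centralized Variance Reduction and Its Limits:** Stochastic gradient descent (SGD) uses $O(\epsilon^{-4})$ samples [2]. Under average smoothness, the recursive estimator of [3] leads to $O(\epsilon^{-3})$ samples in SPIDER [4] and, up to logarithms, in STORM [5]. Arjevani et al. [6] proved that the order $N_*$ is optimal when memory is unlimited. Drori and Shamir [16] proved $\Omega(\epsilon^{-4})$ bounds that are specific to SGD-type iterations.

From Carmon et al. [7], we borrow the idea of a randomly rotated chain whose undiscovered coordinates are invisible. From [6], we borrow the idea of making the mean objective smoother than its samples. Gated chains with a separate information cost for each stage also appear, without memory limits, in [19].

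**2) Decentralized Optimization Algorithms:** D-GET [8], GT-STORM [1], and GT-HSGD [9] combine variance reduction with gradient tracking. Chen, Wei, and Luo [10] obtain $O(N_*)$ samples for small $\epsilon$ with nearly optimal gossip communication. Dong, Xia, and Tao [11] obtain $O(\epsilon^{-3})$ samples and $O(\epsilon^{-2})$ rounds on directed graphs. These methods keep at least one auxiliary $p$-dimensional vector per node. Lu and De Sa [12] showed that zero-respecting algorithms need $\Omega(DL\Delta\epsilon^{-2})$ rounds on some graphs of diameter $D$.

**3) Optimization with Limited Memory:** Optimizers with sublinear state are widely used [17, 18]. Following a question of Woodworth and Srebro [13], lower bounds have shown that convex optimization with exact subgradients needs superlinear total memory for optimal query complexity [14, 15]. Those results concern the cost of matching cutting-plane methods. Ours concern state smaller than one vector, stochastic gradients, and the exchange of memory for communication. We know of no earlier lower bound that relates all three resources in this problem.

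## 3 A Network-Stored Gradient Algorithm and Its Optimality

We present NEST in Section 3.1, state the lower and upper bounds in Section 3.2, and give the lemmas that prove them in Section 3.3.

### 3.1 The NEST Algorithm

Our starting point is the normalized recursive gradient method of [4]. It needs an iterate $x^t$, an estimator $v^t$, a running sum of gradients, and the displacement $x^{t+1}-x^t$.

NEST stores the first three of these in the parameters of three adjacent nodes. A node that is sampling holds a copy of the current point and adds a small multiple $\delta$ of each gradient to it. Its query point barely moves, and the network later recovers the sum from the disagreement between parameters.

The displacement is needed at every sample. If $S=0$, a node obtains it from a neighbor each time. If $S\ge1$, we split the step into $J=\lceil p/S\rceil$ pieces, each described by $S$ signs of random projections, as in one-bit compressed sensing [20].

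A *batch of size $b$* consists of $\lfloor b/m\rfloor$ fresh samples at every node, and one more at each node of a uniformly random set of size $b\bmod m$.

---

**Algorithm 1:** Network-Stored Gradient Algorithm (NEST).

**Initialization:**

1. Choose $\eta,\delta>0$ and positive integers $\bar T,b,b_0$. Set $x^0=0$. Draw $t^*$ uniformly from $\{0,\dots,\bar T-1\}$.

**Main Loop:**

2. For $t=0,\dots,t^*-1$:

   a) If $b$ divides $t$, reset $v^t$ to the average of $b_0$ fresh stochastic gradients per node at $x^t$.

   b) Let $e^t=v^t/\|v^t\|$, or any fixed unit vector if $v^t=0$. If $S=0$, set $J=1$ and $d^t_1=-\eta e^t$. Otherwise, read fresh standard Gaussian vectors $g_{jl}$ from the common random string and set
   $$d^t_j=-\frac{\eta\sqrt{\pi/2}}{JS}\sum_{l=1}^S\operatorname{sgn}\langle g_{jl},e^t\rangle\, g_{jl},\qquad j=1,\dots,J.$$
   Let $y_0=x^t$, $y_j=y_{j-1}+d_j^t$, and $x^{t+1}=y_J$.

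   c) With independent batches $\mathcal B_1,\dots,\mathcal B_J$ of size $b$, set
   $$v^{t+1}=v^t+\frac1b\sum_{j=1}^J\sum_{(i,\zeta)\in\mathcal B_j}\big[\nabla f_i(y_j;\zeta)-\nabla f_i(y_{j-1};\zeta)\big].$$

3. Broadcast $x^{t^*}$ to all nodes.

---

The sums in Steps 2a and 2c are accumulated at scale $\delta$, which slightly perturbs the query points. Appendix A.6 gives the exact protocol, and the analysis accounts for the perturbation. Unlike gossip methods, NEST uses a spanning tree of the graph. As in Definition 1, its parameters are exact real vectors.

### 3.2 Main Theoretical Results

We work under the assumptions of [1].

**Assumption 1.** The stochastic gradients are unbiased, and for all $i,x,y$:

- (a) *Bounded gap:* $f(0)-\inf f\le\Delta$;
- (b) *Average smoothness:* $\mathbb E\|\nabla f_i(x;\zeta)-\nabla f_i(y;\zeta)\|^2\le L^2\|x-y\|^2$;
- (c) *Bounded variance:* $\mathbb E\|\nabla f_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2$;
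- (d) *Bounded gradient:* $\mathbb E\|\nabla f_i(x;\zeta)\|^2\le G^2$.

Define
$$T=\frac{L\Delta}{\epsilon^2},\qquad B=\frac\sigma\epsilon,\qquad N_*=TB.$$
Throughout, we assume $G^2\ge\sigma^2+L\Delta$; no complexity bound depends on $G$. We also assume $A_0\le B\le T$ and $m\le B^2$, where $A_0$ is a large absolute constant. These last conditions hold for all sufficiently small $\epsilon$. The letter $A$ denotes absolute constants, and $A_K,c_K>0$ depend only on $K$. Their values may change from line to line.

**Theorem 1 (Three-Way Lower Bound).** *Let $p\ge A_KwT^5$ and $0\le S\le p$. Suppose that an algorithm with complexities $(N,R,S)$ and at most $K$ calls per sample solves every instance satisfying Assumption 1. Then*
$$N\ \ge\ c_KN_*\max\Big\{1,\ \min\Big\{\sqrt{\frac pS},\ \frac{N_*}{mR},\ B_K\Big\}\Big\},$$
*where $B_K=B$ for $K\le2$, $B_K=\sqrt B$ for $K\ge3$, and division by zero gives $\infty$. This holds on every graph, even if all nodes have the same distribution and messages have unlimited size.*

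In particular, $N=O(N_*)$ forces $S=\Omega(p)$ or $mR=\Omega(N_*)$ for every fixed $K$. A single machine with $K=2$ and $S\le p\epsilon^2/\sigma^2$ needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ calls, so it gains nothing over SGD.

**Theorem 2 (Complexities of NEST).** *Let $m\ge3$ and $\bar\epsilon=\epsilon/30$. Set*
$$\eta=\frac{\bar\epsilon}{L},\qquad \bar T=\Big\lceil \frac{L\Delta}{\bar\epsilon^2}\Big\rceil,\qquad b_0=\Big\lceil\frac{\sigma^2}{m\bar\epsilon^2}\Big\rceil,\qquad \delta=\frac{\bar\epsilon}{16LGJ^2b}.$$
*Then NEST solves every instance satisfying Assumption 1 with $K=2$ and the following complexities.*

- *(a) If $S=0$ and $1\le b\le B$, then $N=O(N_*B/b)$ and $R=O(T(D+b/m))$.*
- *(b) If $p/B^2\le S\le p$ and $b=\lceil B/\sqrt J\rceil$, then $N=O(N_*\sqrt{p/S})$ and $R=O(T(D+p/S))$.*
- *(c) A variant of (b) has the same sample complexity and $R=O(TD)$.*

In (a) and (b), a node reads its parameter only during rounds. Variant (c) uses the additional freedom in Definition 1: between visits, a node reloads its state from low-order digits of its parameter. Its purpose is to show that Theorem 1 is exact for the class that it covers. It is needed only when $R$ is below both $Tp/S$ and $N_*\sqrt{S/p}/m$, up to constants.

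**Corollary 3 (The Trade-off).** *Let $m\ge3$, $K=2$, $p\ge AwT^5$, $0\le S\le p$, and $R\ge ADT$. On every connected graph, the optimal sample complexity is*
$$\Theta\Big(N_*\max\Big\{1,\ \min\Big\{\sqrt{\frac pS},\ \frac{N_*}{mR}\Big\}\Big\}\Big).$$
*For each fixed $K\ge3$ and $p\ge A_KwT^5$, the same formula holds whenever $S\ge p/B$ or $mR\ge T\sqrt B$.*

### 3.3 Proofs of the Theoretical Results

The hard function is a chain of $n$ stages. Stage $t$ has two hidden directions, a *secret* $z_t$ and a *key* $u_t$. Moving along $u_{t-1}$ turns on a small slope along $z_t$. The key $u_t$ becomes visible only at points that are well correlated with $z_t$. Cancelling noise between two calls helps to learn $z_t$ only if their displacement is correlated with $u_{t-1}$ or $z_t$. We will show that an $S$-bit state supplies a correlation of only about $\sqrt{S/p}$.

**The hard function.** Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and $\psi'\le2$. Write $\bar\psi=1-\psi$. Let $\kappa$ be a small absolute constant and $c=\kappa^2/100$. Set
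$$\theta(a)=a^2\big[\bar\psi(|a|/c)+\psi(|a|/4)\big].$$
Fix a $C^\infty$ function $\phi:\mathbb R\to[-1,1]$, supported in $[-9,9]$, such that:

- $\phi=1$ on $[-8,-c]\cup[1/4,2]$, and $\phi=-1$ on $[4,8]$;
- $\phi=0$ on $[-c/2,c/2]$, and $\phi=-9c$ on $[c,2c]$;
- $\phi\ge-9c$ on $[-c,1/4]$, and $a\phi(a)\le0$ whenever $|a|\le c$ or $|a|\ge4$.

Let $\Phi(a)=\int_0^a\phi$. Take orthonormal vectors $u_1,z_1,\dots,u_n,z_n$. Write $a_t=\langle u_t,x\rangle$ and $\beta_t=\langle z_t,x\rangle$, and put $a_0=2$. Define
$$q=\|x\|^2-\sum_{s=1}^n\big(a_s^2-\theta(a_s)\big),\qquad \Pi_t=\psi(a_{t-1})\,\bar\psi\Big(4\sum_{s\ge t}\psi(4a_s)^2\Big),$$
$$W=\kappa\sum_{t=1}^n\Pi_t\Big[\sin\beta_t+\kappa\,\psi(4\beta_t/\kappa)\,\bar\psi(q)\,(1+\sin a_t)\Big].$$
Given noise parameters $1\le C\le\bar\sigma$, let $r_0$ be a large absolute multiple of $n+\bar\sigma$, and let $\chi=\bar\psi(\|x\|^2/r_0^2)$. The hard function is
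$$F=\chi\Big[\sqrt{1+q}-\sum_{s=1}^n\Phi(a_s)-W\Big]+(1-\chi)\sqrt{1+\|x\|^2}. \tag{2}$$

Let $F_t^-$ be (2) with $a_t,\dots,a_n$ replaced by zero and the sum in $W$ stopped at $t-1$. It depends only on $(u_s,z_s)_{s<t}$. Put
$$h_t=-\kappa\chi\,\psi(a_{t-1})\sin\beta_t,\qquad F_t=F_t^-+h_t.$$
We say that $x$ *touches* $u_t$ if $\|x\|\le2r_0$ and $|a_t|\ge c/2$. We say that $x$ *opens* stage $t$ if $\beta_t\ge\kappa/4$ and $\|x-\sum_{s=1}^{t-1}a_su_s\|^2\le2$.

**Lemma 1 (Hard Function).**

- *(i) For each $k\ge2$, the operator norm of $\nabla^kF$ is bounded by a constant depending only on $k$. Also, $F(0)-\inf F\le An$. Every gradient of $F$ is within distance $A$ of some $\sum_s\gamma_su_s$ with all $|\gamma_s|\le1$.*
- *(ii) If $\|\nabla F(x)\|\le c/2$, then $x$ touches $u_n$.*
- *(iii) Suppose that $x$ touches none of $u_t,\dots,u_n$. If $x$ does not open stage $t$, then $F=F_t$ near $x$. If $t\ge2$ and $x$ does not touch $u_{t-1}$, then $F=F_t$ and $h_t=0$ near $x$.*

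**The noise.** Let $Z_{a,\rho}$ be the centered stationary Gaussian field on $\mathbb R^p$ with covariance
$$\frac{a^2\rho^2}{p}\,k_0\Big(\frac{\|x-y\|}{\rho}\Big),\qquad k_0(r)=(3+3r+r^2)e^{-r}.$$
Put $\lambda=\bar\sigma/C$. One sample loss is $F+Z$, where $Z=Z_{\bar\sigma,\lambda}+Z_{C,1}$ and the two summands are independent.

For distinct points $y_1,\dots,y_k$, let $\Sigma$ be the covariance matrix of $(\nabla Z(y_j))_{j\le k}$. The *energy* of a list $\mu=(\mu_1,\dots,\mu_k)$ of vectors is $\mu^\top\Sigma^{-1}\mu$. A repeated point within a visit gives no new answer, so we ignore repetitions.

**Lemma 2 (Noise).** *The field $Z$ is continuously differentiable, $\Sigma$ is invertible, and*
$$\mathbb E\|\nabla Z(x)\|^2=\bar\sigma^2+C^2,\qquad \mathbb E\|\nabla Z(x)-\nabla Z(y)\|^2\le6C^2\|x-y\|^2.$$
*Moreover, let $k\le K$, let $V=\operatorname{span}\{y_j-y_1\}$, and let $(a,\rho)$ be $(\bar\sigma,\lambda)$ or $(C,1)$. Let $h$ be smooth near the set $\{y\in y_1+V:\min_j\|y-y_j\|\le\rho\}$. Suppose that on this set*
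$$|h|\le H\rho,\qquad \|\partial_{e_1}\cdots\partial_{e_l}\nabla h\|\le H\rho^{-l}$$
*for $0\le l\le K+2$ and all unit vectors $e_1,\dots,e_l\in V$. Then $(\nabla h(y_j))_{j\le k}$ has energy at most $A_KH^2p/a^2$.*

Energy controls how much a signal can change the probability of an event. The next lemma is a form of the standard second-moment change of measure.

**Lemma 3 (Change of Measure).** *Let a deterministic procedure make a bounded number of adaptive calls, with an independent copy of $Z$ for each visit. Under $\mathbb P$, the answer at $y$ is $\nabla Z(y)+\mu$. Under $\mathbb Q$, it is $\nabla Z(y)+\mu'$. Here $\mu$ and $\mu'$ may depend on $y$ and the earlier transcript. Let $I$ be the sum, over visits, of the energy of the list of differences $\mu-\mu'$. Then, for every transcript event $\mathcal E$ and every $I_0\ge0$,*
$$\mathbb P(\mathcal E,\ I\le I_0)\le e^{I_0/2}\,\mathbb Q(\mathcal E)^{1/2}.$$

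In the next two lemmas, the hidden directions form a uniformly random orthonormal family. We consider a *frozen* algorithm: its random string is fixed, its successive loss words are replaced by a fixed list of $N$ words, and it is stopped if it would exceed $N$ calls or $R$ rounds. We assume
$$n,\bar\sigma\le T,\qquad N\le T^3,\qquad p\ge A_KT^5,\qquad S\le p/\lambda^2,\qquad\text{and } C\ge\lambda\text{ if }K\ge3. \tag{3}$$
The following lemma is the only place where the memory limit is used.

**Lemma 4 (Local Displacements).** *Except with probability $e^{-p/\lambda^2}$, the following holds for every local visit. If $V$ is the span of the differences of its query points, then every hidden direction has a projection onto $V$ of norm at most $A_K/\lambda$.*

Hence, a local visit learns about a secret at rate $1/\bar\sigma^2$, whereas an assisted visit may learn at rate $1/C^2$. These rates must add up to a constant in every stage.

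**Lemma 5 (Cost of the Chain).** *Let $M=\min\{N,mR\}$. If*
$$\frac N{\bar\sigma^2}+\frac M{C^2}\le c_Kn,$$
*then the final average $\bar x$ touches $u_n$ with probability at most $\exp(-p/(AT^2))$.*

Theorem 1 follows by rescaling and choosing $C$. For Theorem 2, we need two more lemmas.

**Lemma 6 (Network-Stored Sums).** *An iteration of NEST can be carried out within Definition 1, using $O(D+b/m)$ rounds if $S=0$ and $O(D+J)$ rounds otherwise, with one deviation. Each gradient is evaluated at its prescribed point plus $\delta\xi$, where $\xi$ is a linear combination of gradients of earlier samples. The coefficients are fixed by the assignment of batches to nodes, and their absolute values sum to at most $2J$.*

**Lemma 7 (Error of Gradient Estimator).** *With the parameters of Theorem 2, the estimator computed in Lemma 6 satisfies $\mathbb E\|v^t-\nabla f(x^t)\|\le3\bar\epsilon$.*

## 4 Conclusion

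We determined how samples, communication, and memory trade against each other in streaming decentralized non-convex learning. To reduce variance optimally, a node must know the displacement between its query points, and it pays for this knowledge either in bits or in rounds.

Our lower bound concerns high dimension and fresh samples. It does not cover datasets that can be replayed. Two further cases remain open. One is $K\ge3$ with both $S<p/B$ and $mR<T\sqrt B$. The other is whether the round complexity in Theorem 2(c) can be attained by nodes that read their parameters only during rounds.

## References

[1] X. Zhang, J. Liu, Z. Zhu, and E. S. Bentley. GT-STORM: Taming sample, communication, and memory complexities in decentralized non-convex learning. *MobiHoc*, 2021. arXiv:2105.01231.

[2] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

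[3] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[4] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[5] A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

[6] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[8] H. Sun, S. Lu, and M. Hong. Improving the sample and communication complexity for decentralized non-convex optimization: Joint gradient estimation and tracking. *ICML*, 2020.

[9] R. Xin, U. A. Khan, and S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. *ICML*, 2021.

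[10] H. Chen, K. Wei, and L. Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.

[11] S. Dong, W. Xia, and H. Tao. Accelerated push-pull with local updates for decentralized stochastic optimization. arXiv:2610.35275, 2026.

[12] Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

[13] B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

[14] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[15] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[16] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

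[17] N. Shazeer and M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.

[18] J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

[19] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

[20] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Inf. Theory*, 2013.

[21] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[22] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A Proof of Main Results

We use two standard facts.

First, if $u$ is uniform on the unit sphere of a subspace of dimension at least $p/2$, then for fixed $x\ne0$ and $\alpha>0$, the spherical cap bound [21] gives
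$$\mathbb P\big(|\langle u,x\rangle|\ge\alpha\|x\|\big)\le2e^{-p\alpha^2/4}. \tag{4}$$

Second, the Matérn kernels $k_0$ and $k_1(r)=(1+r)e^{-r}$ on $\mathbb R^d$ have Fourier transforms that are positive multiples of $(1+\|\omega\|^2)^{-(d+5)/2}$ and $(1+\|\omega\|^2)^{-(d+3)/2}$. Their reproducing kernel Hilbert spaces are the Sobolev spaces of orders $(d+5)/2$ and $(d+3)/2$, with norms equivalent up to constants depending on $d$ [22, Chapters 6 and 10].

### A.1 Proof for Lemma 1

Let $x_\perp=x-\sum_sa_su_s$, so that $q=\|x_\perp\|^2+\sum_s\theta(a_s)$. We use the following properties of $\theta$:

- $0\le\theta(a)\le a^2$, with $\theta(a)=a^2$ if $|a|\le c$ or $|a|\ge8$, and $\theta(a)=0$ if $2c\le|a|\le4$;
- $|\theta'|\le8c$ on $[-4,4]$, and $a\theta'(a)\ge0$ if $|a|\ge4$;
- $|\theta''|$ is bounded independently of $c$.

**Part (i).** For $k\ge2$, the $k$th derivative of a sum $\sum_sg(a_s)$ has operator norm at most $\sup|g^{(k)}|$. This bounds all derivatives of order at least two of $q$, of $\sum_s\Phi(a_s)$, and of $\sum_{s\ge t}\psi(4a_s)^2$.

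A nonnegative function $g$ with bounded Hessian satisfies $\|\nabla g\|\le A\sqrt g$. By the chain rule, all derivatives of positive order of $\sqrt{1+q}$, $\bar\psi(q)$, and $\Pi_t$ are therefore bounded.

On the support of $\Pi_t$, we have $a_{t-1}\ge1$ and $a_s<1/2$ for all $s\ge t$. These supports are disjoint, so all derivatives of $W$ are bounded. In particular,
$$\|\nabla W\|\le A\kappa,\quad\text{with $A$ independent of $\kappa$}. \tag{5}$$

The bracket in (2) differs from $\sqrt{1+\|x\|^2}$ by at most $An$, both in value and in gradient. The $j$th derivative of $\chi$ is $O(r_0^{-j})$. The product rule now bounds $\nabla^kF$ for $k\ge2$, and shows that $\nabla F$ is within $A$ of $-\chi\sum_s\phi(a_s)u_s$. Finally, $F(0)=1$ and $F\ge-An$.

**Part (ii).** Suppose first that $\|x\|\ge r_0$. We have $q\le\|x\|^2$, $\langle x,\nabla q\rangle\ge2\|x\|^2-An$, $|\sum_sa_s\phi(a_s)|\le9n$, and $|\langle x,\nabla\chi\rangle|\le8$. With (5), these give
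$$\langle x,\nabla F\rangle\ge(1-A\kappa)\|x\|-An\ge\|x\|/2.$$
Thus $\|\nabla F(x)\|\ge1/2$.

Now let $\|x\|<r_0$, so that $\chi=1$ near $x$. Suppose for contradiction that $\|\nabla F(x)\|\le c/2$ and $|a_n|<c/2$.

If some $a_s$ lies in $[-8,-c]\cup[1/4,2]\cup[4,8]$, then $|\phi(a_s)|=1$. In that case, either $|\theta'(a_s)|\le8c$, or $\theta'(a_s)$ and $-\phi(a_s)$ have the same sign. The derivative of $F$ along $u_s$ then has magnitude at least $1-4c-A\kappa$, which is impossible. Hence, for every $s$,
$$a_s\in(-c,1/4)\cup(2,4)\quad\text{or}\quad|a_s|>8. \tag{6}$$

Let $t$ be the smallest index such that $a_s<1/4$ for all $s\ge t$. By (6), $\Pi_t=1$ near $x$, and all other $\Pi_s$ vanish there. Therefore
$$\nabla F=g-\mu z_t-\mu'u_t,\qquad g=\gamma x_\perp+\sum_sg_su_s,\qquad g_s=\tfrac\gamma2\theta'(a_s)-\phi(a_s),$$
where
$$\begin{aligned}
\gamma&=(1+q)^{-1/2}+2\kappa^2\psi(4\beta_t/\kappa)\,\psi'(q)(1+\sin a_t),\\
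\mu&=\kappa\cos\beta_t+4\kappa\,\psi'(4\beta_t/\kappa)\,\bar\psi(q)(1+\sin a_t),\\
\mu'&=\kappa^2\psi(4\beta_t/\kappa)\,\bar\psi(q)\cos a_t.
\end{aligned}$$
It follows that $(1+q)^{-1/2}\le\gamma\le2$ and $\|g\|\le19\kappa$.

If $a_s\in[c,2c]$, then $g_s\ge-8c+9c=c$. This can happen only for $s=t$, and then $\theta(a_t)\le4c^2$. In every other case of (6), either $\theta(a_s)=0$, or $g_s=\gamma a_s-\phi(a_s)$ with $a_s\phi(a_s)\le0$. Both alternatives give $g_s^2\ge\gamma^2\theta(a_s)$. Summing over $s$,
$$\frac q{1+q}\le\gamma^2q\le\|g\|^2+16c^2\le400\kappa^2.$$
For small $\kappa$, this gives $q\le A\kappa^2<1$. Consequently, $\bar\psi(q)=1$, $\gamma\le1$, $|\beta_t|\le A\kappa$, and $a_t\in(-c,1/4)$.

The derivative along $z_t$ is $\gamma\beta_t-\mu$, so $\gamma\beta_t\ge\kappa\cos\beta_t-c/2\ge\kappa/2$. Thus $\beta_t\ge\kappa/2$, and $\mu'=\kappa^2\cos a_t\ge96c$. The derivative along $u_t$ is then
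$$g_t-\mu'\le4c+9c-96c<-c/2,$$
a contradiction.

**Part (iii).** If $\|x\|>2r_0$, then $\chi=0$ near $x$ and both claims are clear. Otherwise, $|a_s|<c/2$ near $x$ for all $s\ge t$. There, $a_s^2-\theta(a_s)$, $\Phi(a_s)$, $\psi(4a_s)$, and $\psi(a_s)$ all vanish. Hence, near $x$,
$$F=F_t-\kappa^2\chi\,\psi(a_{t-1})\,\psi(4\beta_t/\kappa)\,\bar\psi(q)(1+\sin a_t),$$
and $q\ge\|x-\sum_{s=1}^{t-1}a_su_s\|^2$. The last term vanishes near $x$ if $x$ does not open stage $t$. If $|a_{t-1}|<c/2$, both this term and $h_t$ vanish near $x$. ∎

### A.2 Proof for Lemma 2

Since $k_0'(r)=-rk_1(r)$, differentiating the covariance gives
$$\operatorname{Cov}\big(\nabla Z_{a,\rho}(x),\nabla Z_{a,\rho}(y)\big)=\frac{a^2}p\big[k_1(r)I_p-r^2e^{-r}\hat e\hat e^\top\big], \tag{7}$$
where $r=\|x-y\|/\rho$ and $\hat e$ is the unit vector along $x-y$. Taking traces and using $1-k_1(r)\le r^2/2$, we obtain
$$\mathbb E\|\nabla Z_{a,\rho}(x)\|^2=a^2,\qquad \mathbb E\|\nabla Z_{a,\rho}(x)-\nabla Z_{a,\rho}(y)\|^2\le3a^2r^2.$$
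Both summands of $Z$ have $a/\rho=C$, which proves the moment bounds. Gaussian moment bounds and Kolmogorov's criterion give a $C^1$ version. The matrix $\Sigma$ is invertible because the spectral density is positive everywhere.

For the energy bound, recall that
$$\mu^\top\Sigma^{-1}\mu=\sup_{\xi\ne0}\frac{\big(\sum_j\langle\xi_j,\mu_j\rangle\big)^2}{\operatorname{Var}\sum_j\langle\xi_j,\nabla Z(y_j)\rangle}. \tag{8}$$
Dropping one independent summand of $Z$ can only increase (8). After rescaling, it suffices to treat one field with $\rho=H=1$ and $a^2=p$.

Let $E=y_1+V$, and let $(o_l)$ be an orthonormal basis of $V^\perp$. Restricted to $E$, the fields $Z$ and $\partial_{o_l}Z$ are uncorrelated, by (7) and radial symmetry. They are therefore independent, with covariance kernels $k_0$ and $k_1$, respectively. The observed gradients are linear functionals of this family of fields.

Choose a smooth cutoff $\omega$ on $E$ that equals one near each $y_j$ and is supported within distance one of these points. Taking one minus a product of $k$ complementary bump functions, we can bound its derivatives up to order $K+2$ by $A_K$. The family $\big(\omega h,(\omega\,\partial_{o_l}h)_l\big)$ produces the gradients $\nabla h(y_j)$.

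Both Sobolev orders are at most $K+2$, and the support of $\omega$ has volume at most $A_K$ in $E$. Also, for $e_1,\dots,e_j\in V$,
$$\sum_l|\partial_{e_1}\cdots\partial_{e_j}\partial_{o_l}h|^2\le\|\partial_{e_1}\cdots\partial_{e_j}\nabla h\|^2.$$
Thus the family has squared norm at most $A_K$ in the direct sum of the reproducing kernel spaces. By the reproducing property and the Cauchy–Schwarz inequality, this squared norm bounds (8). ∎

### A.3 Proof for Lemma 3

Let $\varphi_j$ be the density of the transcript when the answers have offsets $\mu'+j(\mu-\mu')$, for $j=0,1,2$. By the chain rule, $\varphi_j$ is a product of Gaussian densities, one for each visit, with means and covariances evaluated along the transcript. The parallelogram identity gives $\varphi_1^2=e^I\varphi_0\varphi_2$. Hence
$$\int_{\mathcal E\cap\{I\le I_0\}}\varphi_1\le e^{I_0/2}\int_{\mathcal E}\sqrt{\varphi_0\varphi_2}\le e^{I_0/2}\,\mathbb Q(\mathcal E)^{1/2}.\qquad∎$$

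### A.4 Proof for Lemma 4

The case $K=1$ is trivial. For $K\ge2$, let a *rule* be the map from the gradients seen so far in a local visit to the next difference $y_k-y_1$ or the decision to stop. The rule is determined by the node, its state, its visit count, and the current position in the fixed list of loss words. There are thus at most $2^SmN^2$ rules, all fixed independently of the hidden directions.

Fix a hidden direction $e$. Let $\mathcal G$ be the set of vectors $\sum_{u_s\ne e}\gamma_su_s$ with all $\gamma_s\in[-1,1]\cap n^{-1}\mathbb Z$. This set depends only on the other hidden directions, and $|\mathcal G|\le(2n+1)^n$. By Lemma 1(i), every gradient of $F$ is within distance $A$ of $\mathcal G$.

*Step 1: The answers are close to reference answers that do not involve $e$.* We claim that for any $y_1,\dots,y_k$ with $k\le K-1$, there are $g_1,\dots,g_k\in\mathcal G$ such that $(\nabla F(y_j)-g_j)_j$ has energy at most
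$$I_1=A_Kp/\lambda^2.$$

For $K=2$, there is one point and $\Sigma=(\bar\sigma^2+C^2)I_p/p$. The energy is at most $Ap/\bar\sigma^2\le Ap/\lambda^2$.

For $K\ge3$, join two points if their distance is at most $2$, and consider the connected components. In each component, choose a point $y^\circ$ and a vector $g\in\mathcal G$ within $A$ of $\nabla F(y^\circ)$. Near the closed unit balls around the points of that component, define
$$h(y)=F(y)-F(y^\circ)-\langle g,y-y^\circ\rangle.$$
Balls from different components are disjoint, so $h$ is well defined. Every point of these balls is within $2K$ of its $y^\circ$. By Lemma 1(i), $h$ and its derivatives up to order $K+3$ are bounded by $A_K$. Lemma 2 with $(a,\rho)=(C,1)$ bounds the energy by $A_Kp/C^2$. Since $C\ge\lambda$, the claim follows.

*Step 2: Change of measure.* For a rule $\pi$ and a list $\mathbf g\in\mathcal G^{K-1}$, let $\mathbb Q_{\pi,\mathbf g}$ be the law of the experiment in which $\pi$ receives $g_j+\nabla Z(y_j-y_1)$ as its $j$th answer. This law involves neither $y_1$ nor $e$. Let $\mathcal E$ be the event that the projection of $e$ onto $V$ has norm greater than $\alpha$. Given the rule, $V$ is determined by the first $K-1$ answers.

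Fix the index of a visit. Condition on all hidden directions and on the history before that visit, and suppose that it is local. Its rule and its first point $y_1$ are then fixed. By stationarity, $Z(y_1+\cdot)$ has the law of $Z$. Step 1, Lemma 3, and a union bound over $\mathbf g$ bound the conditional probability of $\mathcal E$ by
$$e^{I_1/2}\sum_\pi\sum_{\mathbf g}\mathbb Q_{\pi,\mathbf g}(\mathcal E)^{1/2}.$$
We have summed over all rules, so this expression does not depend on the history.

Now average over $e$, given the other hidden directions. Under each $\mathbb Q_{\pi,\mathbf g}$, the space $V$ is then independent of $e$. Apply (4) to an orthonormal basis of $V$ and use Jensen's inequality. The probability that the visit is local and $\mathcal E$ occurs is at most
$$e^{I_1/2}\cdot2^SmN^2\cdot(2n+1)^{nK}\cdot\sqrt{2K}\,e^{-p\alpha^2/(8K)}.$$

Finally, take a union bound over $2n$ directions and $N$ visits. By (3) and $m\le T^2$, the logarithm of the product of all factors other than the last exponential is at most $A_Kp/\lambda^2$. Taking $\alpha$ to be a sufficiently large multiple of $1/\lambda$, depending only on $K$, proves the lemma. ∎

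### A.5 Proof for Lemma 5

Number the calls in order, and regard $\bar x$ as one final unanswered call. Let $\tau_0=0$. Let $\tau_t$ be the first call after $\tau_{t-1}$ that opens stage $t$, or $\infty$ if there is none. *Phase $t$* consists of the calls in $(\tau_{t-1},\tau_t]$. A call in phase $t$ is *premature* if it touches some $u_s$ with $s\ge t$.

*Step 1: Coupling.* Run the algorithm on $F+Z$ and on $F_t+Z$ with the same noise fields. Suppose that call $j$ of the first run is in phase $t$ and that no earlier call is premature. By Lemma 1(iii), the two runs have the same first $j$ query points. Moreover, $h_t$ vanishes near all query points of earlier phases.

*Step 2: Premature calls are unlikely.* The run on $F_t$ depends only on the noise, $u_1,\dots,u_{t-1}$, and $z_1,\dots,z_t$. Given these, each $u_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. Apply Step 1 to the first premature call. By (4) and a union bound over $t$, $s$, and $j$, such a call exists with probability at most
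$$2n^2(N+1)\exp\big(-pc^2/(64r_0^2)\big). \tag{9}$$

*Step 3: Success requires opening some stage with little energy.* Suppose that $\bar x$ touches $u_n$, no call is premature, and the conclusion of Lemma 4 holds. Then $\tau_n\le N$.

Give weight $1/\bar\sigma^2$ to each local visit and weight $1/C^2$ to each assisted visit. There are at most $M$ assisted visits, so the total weight is at most $c_Kn$. Each visit meets at most $K$ phases. Hence, for some $t$, the visits meeting phase $t$ have total weight at most $Kc_K$.

We bound the energy of $\nabla h_t$ on each visit, using only the calls before $\tau_t$.

- A visit that ends before phase $t$ has zero energy, by Step 1.
- For an assisted visit, $h_t$ and its derivatives up to order $K+3$ are bounded by $A_K$. Lemma 2 with $(C,1)$ gives energy at most $A_Kp/C^2$.
- For a local visit, each differentiation of $\nabla h_t$ along a unit vector of $V$ acts on a function of $a_{t-1}$, of $\beta_t$, or of $x/r_0$. By Lemma 4 and $r_0\ge\lambda$, it contributes a factor of at most $A_K/\lambda$. Also, $|h_t|\le1\le\lambda$. Lemma 2 with $(\bar\sigma,\lambda)$ gives energy at most $A_Kp/\bar\sigma^2$.

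For small enough $c_K$, the total is at most $I_0=p\kappa^2/256$. By Step 1, the run on $F_t$ therefore has a call $j\le N$ that opens stage $t$, while the energy of $\nabla h_t$ on its first $j-1$ calls is at most $I_0$.

*Step 4: Such an opening is unlikely.* The run on $F_t^-$ does not involve $z_t$. At its $j$th query point $x$, we have $\beta_t=\langle z_t,x'\rangle$ with $x'=x-\sum_{s=1}^{t-1}a_su_s$. Opening stage $t$ requires $\|x'\|^2\le2$ and $\beta_t\ge\kappa/4$. By (4), this has probability at most $2e^{-p\kappa^2/128}$.

Apply Lemma 3 to the first $j-1$ calls on $F_t$ and on $F_t^-$, conditionally on the hidden directions. Average over the directions using Jensen's inequality, and sum over $t$ and $j$. The event in Step 3 has probability at most
$$nN\,e^{I_0/2}\sqrt2\,e^{-p\kappa^2/256}=\sqrt2\,nN\,e^{-p\kappa^2/512}.$$

Add (9) and the exceptional probability in Lemma 4. Since $r_0,\lambda\le AT$, the conditions (3) bound the sum by $\exp(-p/(AT^2))$. ∎

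### A.6 Proof for Lemma 6

Take a breadth-first spanning tree rooted at a node of degree at least two. Its depth is at most $D$. Call the root and two of its children the *core*. In $O(1)$ rounds, the core can permute its three parameters or replace one of them by any function of all three.

The core stores $x=x^t$, $v=v^t$, and an accumulator $\hat x$. To compute either sum in Algorithm 1, it first sets $\hat x=x$. We show how to add $\delta$ times the sum to $\hat x$. The core then recovers the sum as $(\hat x-x)/\delta$ and updates $x$ and $v$.

*One node's share.* Suppose that a node holds $x+\delta\xi$ and a neighbor holds $v$.

- In Step 2a, the node makes $b_0$ local visits with zero displacement. It adds $\delta/(mb_0)$ times each gradient to its parameter.
- In Step 2c with $S=0$, it receives $v$ in each of at most $\lceil b/m\rceil$ rounds. Each time, it makes an assisted visit at its parameter and at its parameter plus $d_1^t$. It adds $\delta/b$ times the gradient difference.
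- In Step 2c with $S\ge1$, it receives $v$ once for each $j$. In that round, it stores the $S$ signs of piece $j$ and shifts its parameter to $y_{j-1}$ plus the amount accumulated so far. It then makes its local visits with displacements $0$ and $d_j^t$, adding $\delta/b$ times each gradient difference. One last round undoes the shift.

In each case, the net change in the parameter is $\delta$ times the node's share of the sum.

*All nodes.* Deleting the two core edges leaves three trees, each rooted at a core node. For each of these trees and each parity of depth, do the following.

1. The root holds $x$ and $v$ alternately, while every other node of the tree repeatedly copies its parent. After $O(D)$ rounds, nodes of the chosen parity hold $x$, and the others hold $v$.
2. Every non-root node holding $x$ computes its share, with its parent supplying $v$.
3. The remaining non-root nodes set their parameters to zero. The parameters are summed up the tree into $\hat x$, and the core subtracts the known multiple of $x$. This takes $O(D)$ rounds.

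Finally, each core node in turn takes $\hat x$ and computes its own share, while a core neighbor holds $v$.

The round counts follow. Every perturbation $\xi$ is a partial sum of the sum being computed. Its coefficients have total absolute value at most $1$ in Step 2a and at most $2J$ in Step 2c. ∎

### A.7 Proof for Lemma 7

For the analysis, let the main loop run for all $\bar T$ iterations. If $g$ is standard Gaussian and $e$ is a unit vector, then $\sqrt{\pi/2}\operatorname{sgn}\langle g,e\rangle g$ has mean $e$ and second moment $\pi p/2$. Since $JS\ge p$, conditionally on the history before Step 2b,
$$\mathbb E[x^{t+1}-x^t]=-\eta e^t,\qquad \mathbb E\|x^{t+1}-x^t\|^2\le3\eta^2,\qquad \sum_j\mathbb E\|d_j^t\|^2\le3\eta^2. \tag{10}$$
These relations also hold when $S=0$.

Let $\tilde v^t$ be the estimator formed from the same samples and the same actual iterates, but with unperturbed query points. At a reset, its mean squared error is at most $\sigma^2/(mb_0)\le\bar\epsilon^2$.

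Given $y_{j-1}$ and $y_j$, the average over $\mathcal B_j$ is unbiased for $\nabla f(y_j)-\nabla f(y_{j-1})$. Its variance is at most $L^2\|d_j^t\|^2/b$ by Assumption 1(b), because drawing the extra nodes without replacement creates only nonpositive covariances. These errors are martingale differences, and fewer than $b$ updates have occurred since the last reset. By (10),
$$\mathbb E\|\tilde v^t-\nabla f(x^t)\|^2\le\bar\epsilon^2+3L^2\eta^2=4\bar\epsilon^2.$$

It remains to bound the effect of the perturbations. Condition on the assignment of batches to nodes, and write $\|\cdot\|_{L^2}$ for the conditional root mean square norm. All query points of a sample are fixed before that sample is drawn. Hence every gradient has $L^2$ norm at most $G$, and Lemma 6 gives $\|\xi\|_{L^2}\le2JG$.

By Assumption 1(b), the perturbation changes each gradient by at most $2L\delta JG$ in $L^2$. The gradients in $v^t$ have coefficients of total absolute value at most $2Jb$. Therefore
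$$\|v^t-\tilde v^t\|_{L^2}\le4L\delta J^2bG=\bar\epsilon/4. \tag{11}$$
The triangle inequality completes the proof. ∎

### A.8 Proof for Theorem 1

We may assume $N\le T^3$, since $N_*B\le T^3$. Let $c_1$ be a small absolute constant, and set $A_0=1/c_1$ and $\bar\sigma=c_1B\ge1$. Define
$$C_0=\begin{cases}\max\{1,\ \bar\sigma\sqrt{S/p}\},&K\le2,\\ \max\{\sqrt{\bar\sigma},\ \bar\sigma\sqrt{S/p}\},&K\ge3.\end{cases}$$
Fix any $C\in[C_0,\bar\sigma]$, and let $n=\lfloor c_1T/C\rfloor$. Since $B\le T$, we have $n\ge c_1T/(2C)$. The conditions (3) hold.

*Scaling.* Let $\nu=2\epsilon/c$ and $\ell=A_1\nu C/L$, where $A_1$ is a large absolute constant chosen before $c_1$. Give every node the loss
$$f_i(x;Z)=\nu\ell\,(F+Z)(x/\ell).$$
By Lemmas 1 and 2, this instance satisfies Assumption 1:

- The gap is at most $A\nu\ell n\le\Delta$.
- The average smoothness constant is at most $A\nu C/\ell\le L$.
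- The variance is at most $2\nu^2\bar\sigma^2\le\sigma^2$.
- We have $\|\nabla f\|^2\le A\nu^2n\le L\Delta$, so the second moment is at most $G^2$.

By Lemma 1(ii), condition (1) implies that $\bar x/\ell$ touches $u_n$. Rescaling preserves Definition 1, so we now work with $F+Z$.

*Freezing.* Fix the random string. Every run of the algorithm coincides with the run of one of $2^{wN}$ frozen algorithms, namely one whose list contains the actual loss words. If the hypothesis of Lemma 5 held, the success probability averaged over the hidden directions would be at most
$$2^{wT^3}\exp\big(-p/(AT^2)\big)<2/3.$$
This bound is uniform in the random string, so some instance would not be solved. Hence, for a constant $c'>0$ depending only on $K$,
$$\frac N{\bar\sigma^2}+\frac{\min\{N,mR\}}{C^2}\ge\frac{c'T}C\qquad\text{for every }C\in[C_0,\bar\sigma]. \tag{12}$$

*Choosing $C$.* Taking $C=\bar\sigma$ in (12) gives $N\ge c'T\bar\sigma/2\ge c_KN_*$.

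Next, let $C=\max\{C_0,\,2mR/(c'T)\}$. If $C>\bar\sigma$, then $N_*/(mR)\le A_K$, and the bound just proved suffices. Otherwise, (12) gives
$$N\ge\frac{c'T\bar\sigma^2}{2C}\ge c_KN_*\min\Big\{\sqrt{\frac pS},\ \frac{N_*}{mR},\ B_K\Big\}.$$
The proof used neither the graph nor the size of the messages. ∎

### A.9 Proof for Theorem 2

By Assumption 1(b) and Jensen's inequality, $f$ is $L$-smooth. Also,
$$\langle\nabla f(x^t),e^t\rangle\ge\|\nabla f(x^t)\|-2\|v^t-\nabla f(x^t)\|.$$
Combining these facts with (10) and Lemma 7 yields
$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\eta\,\mathbb E\|\nabla f(x^t)\|+6\eta\bar\epsilon+\tfrac32L\eta^2.$$
Summing over $t<\bar T$, we obtain
$$\mathbb E\|\nabla f(x^{t^*})\|\le\frac\Delta{\eta\bar T}+7.5\,\bar\epsilon\le8.5\,\bar\epsilon<\frac\epsilon3.$$
The final broadcast takes $O(D)$ rounds and makes the consensus error zero. By Markov's inequality, (1) holds with probability at least $2/3$.

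There are $O(T/b)$ resets, each using $mb_0=O(B^2)$ calls. Each execution of Step 2c uses $2Jb$ calls. Thus
$$N=O\big(T(B^2/b+Jb)\big).$$
In (a), $J=1$ and $b\le B$, so $N=O(N_*B/b)$. In (b), $J\le2B^2$, so $b=\Theta(B/\sqrt J)$ and $N=O(N_*\sqrt J)$. Lemma 6 gives the round counts.

For (c), a node with samples in Step 2c receives $v$ only once and computes all $JS\le2p$ signs. It writes two signs into each coordinate of its parameter by rounding that coordinate to $\tau(4\mathbb Z+r)$, where $r\in\{0,1,2,3\}$ encodes them. At the end of each visit, it decodes the signs and performs its addition and any required shift. It then loads the $S$ signs for its next visit into its state and encodes all the signs again. An iteration now takes $O(D)$ rounds.

There are at most $2Jb$ roundings per iteration, each of norm at most $4\tau\sqrt p$. Choose $\tau$ so that
$$8Jb\,\tau\sqrt p\le\delta\min\{G,\ \bar\epsilon/(2b)\}.$$
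The effect on the query points at most doubles the bound (11). The direct effect on $v^t$ is at most $\bar\epsilon/2$. Thus $\|v^t-\tilde v^t\|_{L^2}\le\bar\epsilon$, and Lemma 7 and the argument above still apply. ∎

### A.10 Proof for Corollary 3

Since $mR\ge T$, we have $N_*/(mR)\le B$. The term $B_K$ in Theorem 1 is therefore redundant for $K=2$. It is also redundant for $K\ge3$ if $S\ge p/B$ or $mR\ge T\sqrt B$. This gives the lower bound.

For the upper bound, suppose first that $\sqrt{p/S}\le N_*/(mR)$. Then $S\ge p/B^2$, and Theorem 2(c) applies. Otherwise, apply Theorem 2(a) with
$$b=\big\lfloor\min\{B,\ mR/(AT)\}\big\rfloor\ge1.$$
For large enough $A$, this uses at most $R$ rounds and $O\big(N_*\max\{1,N_*/(mR)\}\big)$ calls. ∎
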